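# How Many Bits of Confidence Does Cascade Deferral Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade decides whether to call a large model by inspecting a short summary of a small model's output, such as its top probability or a few features passed to a learned post-hoc rule. We ask how long this summary must be. We study two-model cascades over $L$ classes in which both models output exact posteriors, and the second sees extra evidence that is conditionally independent given the label. The summary is fixed before the task is known and may use a random seed. The post-hoc rule knows both the seed and the task.

For every fixed $0<\varepsilon<1/4$, we prove that $\Theta(L/\log^3L)$ bits are necessary and sufficient to come within $\varepsilon$ of the risk of the best rule that reads the whole probability vector. Excess risk $1/4$ needs no bits at all. We also show that tailoring the summary to the first model's output distribution cannot bring it down to any power of $\log L$ bits, at excess risk $1/100$. We do not determine the exact rate in that case.

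## 1 Introduction

Cascades save computation by sending only some inputs to an expensive model. The usual criterion is the confidence of the cheap model. Jitkrittum et al. [9] showed that the right criterion is instead the *gain* in accuracy from deferring, and they trained post-hoc rules to predict it.

To limit overfitting, their rules read only the entropy, the ten largest probabilities and the predicted class [9, Appendix C.2]. They report improvements under specialist models, label noise and distribution shift. They expect confidence to remain competitive when the second model estimates the true posterior, and they propose more refined confidence measures as future work.

We determine how far any such refinement can go in the worst case. We allow an arbitrary, possibly randomised, $b$-bit summary of the first model's output, followed by the best post-hoc rule for the task. Both models are exact Bayes predictors, and the second has conditionally independent extra evidence. Our contributions are as follows.

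(i) A summary fixed before the task needs $\Omega(L/\log^3L)$ bits. With fewer, there is a task on which its whole deferral curve is barely above that of random deferral. On the same task, the full probability vector identifies almost exactly the inputs worth deferring (Theorem 3.2).

(ii) This order is attained. For any fixed accuracy, one summary of $O(L/\log^3L)$ bits works for every task, cost and deferral rate (Theorem 3.3).

(iii) Class specialists, one of the failure modes in [9], need only $O(\log L)$ bits. For a Bayes second model, no power of $\log L$ suffices, even if the summary is tailored to the first model's output distribution (§4).

The main tool is a contraction inequality for complex measures. It extends moment-matching lower bounds from random samples to arbitrary messages. To our knowledge, the rate $L/\log^3L$ is also new as a result in one-way communication complexity.

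## 2 Background and Related Work

Let $[L]=\{1,\dots,L\}$ be the labels and $\Delta_L$ the probability simplex. Logarithms are natural unless a base is shown. Total variation distance is half the $\ell_1$ distance.

### 2.1 Cascades of Bayes Models

A *task* is a pair $(\mu,W)$. Here $\mu$ is a distribution on $\Delta_L$, and $W(s\mid y)$ is a channel from labels to a finite set of signals. An example is drawn as
$$p\sim\mu,\qquad y\sim p,\qquad s\sim W(\cdot\mid y),$$
and its instance is $x=(p,s)$.

Model 1 outputs $p$. Model 2 outputs the true posterior $\mathbb P(y\mid x)\propto p_yW(s\mid y)$. Each predicts its most probable label. Thus both models are calibrated, model 2 is Bayes-optimal, and there is no distribution shift.

Given $p$, the accuracy of model 2 and the gain from deferring are
$$V(p,W)=\sum_s\max_y\,p_yW(s\mid y),\qquad G(p,W)=V(p,W)-\max_yp_y\in[0,1].$$

A post-hoc rule defers with probability $r(p)$. As in [9], its risk is the error of the cascade plus a cost $c\in[0,1]$ per deferral:
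$$R_c(r)=R_c(0)-\mathbb E[r\cdot(G-c)].\tag{1}$$
The best rule that reads all of $p$ is therefore $r^*=\mathbf 1[G>c]$. It thresholds the conditional expectation, given $p$, of the score in [9, Proposition 3.1].

### 2.2 Confidence Summaries

A *$b$-bit summary* is a map $v_\omega:\Delta_L\to\{0,1\}^b$, where $\omega$ is a random seed independent of the data. At finite precision, examples include the top probability, the features of [9], hashes, random projections and learned embeddings of $p$.

Work on post-hoc deferral has designed training objectives and richer features [6, 9, 11]. Other work separates reducible from irreducible uncertainty before routing [12]. Our concern is the information lost by the summary, which no objective or amount of validation data can restore.

## 3 Optimal Summaries for Cascades

### 3.1 Objective

Define the *regret* of a summary by
$$\operatorname{Reg}(v;\mu,W,c)=\mathbb E_\omega\Big[\min_{r:\{0,1\}^b\to[0,1]}R_c(r\circ v_\omega)\Big]-R_c(r^*).$$
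The minimum gives the post-hoc rule full knowledge of the task and seed. Let $b^*(L,\varepsilon)$ be the least length of a summary with regret at most $\varepsilon$ for all $(\mu,W,c)$.

With no summary, one can still choose between always and never deferring. Since $(G-c)_+\le(1-c)G$, the regret is then
$$\mathbb E(G-c)_+-(\mathbb EG-c)_+\le c(1-c)\le\tfrac14.$$
Hence $b^*(L,1/4)=0$.

### 3.2 The Optimal Summary Length

Every fixed improvement on this trivial guarantee costs the same order of bits.

**Theorem 3.1.** For every fixed $\varepsilon\in(0,1/4)$, as $L\to\infty$,
$$b^*(L,\varepsilon)=\Theta\!\left(\frac{L}{\log^3L}\right),$$
with constants depending only on $\varepsilon$.

This follows from the next two theorems. The lower bound uses only *superclass evidence*, where $s=\pi(y)$ for a fixed map $\pi$.

**Theorem 3.2.** There is an absolute constant $c_0>0$ with the following property. Let $\eta,\tau\in(0,1)$ and $L\ge L_0(\eta)$. There is a finite family of tasks with superclass evidence such that, for every summary of at most $c_0\eta^6L/\log^3L$ bits, some task in the family satisfies:

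(a) Model 2 is more accurate than model 1 by at least $\tau-\eta$.

(b) A rule that reads $p$ comes within $\eta$ of model 2's accuracy at deferral rate $\tau$.

(c) The largest accuracy advantage of any summary-based rule over random deferral at the same rate is at most $\eta$, in expectation over the seed.

If $\tau=1/2$, the regret on this task at $c=1/2$ is at least $1/4-2\eta$.

(Proof in Appendix A.1.) The family is chosen before the summary. The bound therefore covers a summary trained on unlimited data from the whole family, with a separate post-hoc rule for each task.

In these tasks, $p$ is uniform on a subset of the labels. Its entropy and sorted probabilities depend only on the size of that subset. So the features of [9] amount to $O(\log L)$ bits here, even at infinite precision.

**Theorem 3.3.** For every fixed $\varepsilon>0$, there is a summary of $O(L/\log^3L)$ bits and an estimate $\hat G$, computed from $v_\omega(p)$, $\omega$ and $W$, such that
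$$\mathbb E_\omega|\hat G-G(p,W)|\le\varepsilon\qquad\text{for all }p\text{ and }W.$$

(Proof in Appendix A.2.) The rule $\mathbf 1[\hat G>c]$ differs from $r^*$ only when $|G-c|\le|\hat G-G|$. By (1), its regret is at most $\varepsilon$.

The same estimate approximates the whole deferral curve. Let $r$ and $\hat r$ defer the same fraction of inputs, ranked by $G$ and $\hat G$ respectively. Then
$$\mathbb E[(r-\hat r)G]\le\mathbb E[(r-\hat r)(G-\hat G)]\le\varepsilon.$$

### 3.3 Where Do the Three Logarithms Come From?

If $p$ is uniform on $A$ and $s=\pi(y)$, then $V=|\pi(A)|/|A|$. Deferral helps when the plausible labels mostly lie in different superclasses. The summary must reveal whether they do, without knowing $\pi$.

Intuitively, a few crowded superclasses can disguise the answer by equalising the first $D\asymp\log L$ moments of the occupancy counts. This requires some superclasses to be about $D^2$ times more crowded than average, which is possible when $|A|\asymp L/D^2$. Seeing through the disguise takes information comparable to observing $D$ of the $D^2$ members of a crowded superclass. That costs about $|A|/D\asymp L/D^3$ bits.

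### 3.4 Relation to Existing Work

Estimating $|\pi(A)|$ from random samples is a distinct-elements problem. Its moment-matching lower bounds and polynomial estimators are developed in [13, 14, 17]. We borrow the Chebyshev construction, size-biasing and exponential damping from this line, especially from Wu and Yang [17]. Those lower bounds do not apply to an encoder that sees all of $A$ and chooses its message.

The closest communication bounds we know are for hidden matchings [4] and hypermatchings [15]. They give $\Omega(L^{1-1/k})$ bits for parities of $k$ coordinates. A parity gadget like that of Appendix A.4 turns these into gain differences of order $2^{-k}/k$. At fixed accuracy, that reduction leaves a polynomial gap. Theorem 3.2 has the exact order and holds for gain differences arbitrarily close to one.

Hybrid arguments between distributions with matching marginals appear in [2], and complex two-point inequalities are classical [16]. We prove the inequality we need directly. Our encoder uses rejection sampling with shared randomness, following [7].

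## 4 From Fixed to Tailored Summaries

We now vary the assumptions of Theorem 3.1.

### 4.1 When Does a Short Summary Suffice?

**Success mode: class specialists.** Replace model 2 by a classifier that, given $(p,y)$, is correct with a probability $a_y$ depending only on $y$. This idealises the dog specialist of [9].

**Proposition 4.1.** For every $\varepsilon\in(0,1)$, one summary of $O(\varepsilon^{-2}\log L)$ bits has regret at most $\varepsilon$ for all such second models, all $\mu$ and all $c$.

Specialists can defeat confidence thresholding, but their gain is cheap to summarise because their accuracy is linear in $p$.

**Failure mode: no seed.** For a Bayes second model, the logarithmic saving requires randomness.

**Proposition 4.2.** For every fixed $\varepsilon\in(0,1/4)$, the least length of a deterministic summary with regret at most $\varepsilon$ on all tasks and costs is $\Theta(L)$.

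(Both proofs are in Appendix A.3.)

### 4.2 Tailoring the Summary to the Data

Suppose the summary is designed with full knowledge of $\mu$, so that only the second model is unknown. This defeats the construction of Theorem 3.2, where $\mu$ varies with $W$. Even so, polylogarithmic length is impossible.

**Theorem 4.3.** There is an absolute constant $c_1>0$ such that, for all large $L$, some distribution $\mu$ on $\Delta_L$ has the following property. Every summary with $\operatorname{Reg}(v;\mu,W,c)\le1/100$ for all $W$ and $c$ has length at least
$$\exp\!\left(c_1\frac{(\log\log L)^2}{\log\log\log L}\right).$$

(Proof in Appendix A.4.) Intuitively, $p$ stores a codeword of a locally decodable code. Each second model makes the deferral decision depend on a different message bit.

### 4.3 Relation to Existing Work

The final step of this proof is the shattering argument of Kremer, Nisan and Ron [10], also used for universal features by Hu et al. [8]. The code is Efremenko's [3], built on Grolmusz's set systems [5]. Briët, Dvir and Gopi [1] connect such codes with families of smooth functions. Our addition is to realise the decoders as Bayes classifiers.

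## 5 Conclusion and Future Work

Even with exact posteriors and conditionally independent evidence, a task-independent confidence measure needs $\Theta(L/\log^3L)$ bits to improve on the trivial worst-case regret by a constant. A general explanation of why a few confidence features work in practice must therefore use further structure in the models or data.

The tailored case remains open between Theorems 4.3 and 3.3. We also leave open the optimal dependence on $\varepsilon$.

## References

[1] J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. *Theory of Computing*, 2019.

[2] C.-N. Chou, A. Golovnev, M. Sudan, S. Velusamy. Sketching approximability of all finite CSPs. *J. ACM*, 2024.

[3] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.

[4] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.*, 2008.

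[5] V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 2000.

[6] N. Gupta, H. Narasimhan, W. Jitkrittum, A. S. Rawat, A. K. Menon, S. Kumar. Language model cascades: token-level uncertainty and beyond. *ICLR*, 2024.

[7] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

[8] L. Hu, A. Jayant, P. Li, P. Okoroafor, A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

[9] W. Jitkrittum, N. Gupta, A. K. Menon, H. Narasimhan, A. S. Rawat, S. Kumar. When does confidence-based cascade deferral suffice? *NeurIPS*, 2023.

[10] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[11] H. Narasimhan, W. Jitkrittum, A. K. Menon, A. S. Rawat, S. Kumar. Post-hoc estimators for learning to defer to an expert. *NeurIPS*, 2022.

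[12] C. Peale, S. Devic, P. Gopalan, U. Wieder, A. Gollakota. Flexible routing via uncertainty decomposition. arXiv:2605.07805, 2026.

[13] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

[14] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[15] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.

[16] F. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.*, 1979.

[17] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

# Appendix

## A Proofs

We write $T_d$ for the Chebyshev polynomial of degree $d$.

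### A.1 Proof of Theorem 3.2

We first show that a short message cannot distinguish moment-matched priors on one hidden superclass. We then construct the priors and assemble the tasks.

**Lemma A.1.** Let $0<\gamma\le1/2$ and $q\ge\max\{2,\log_2(1/\gamma)\}$. Let $\zeta$ be a complex random variable with
$$\mathbb E\zeta=0,\qquad|\zeta|\le\frac1{8q},\qquad\mathbb E|\zeta|^2\le\frac{\gamma}{8q}.$$
Then for all $\phi_0,\phi_1\in\mathbb C$,
$$\mathbb E\big|(1-\gamma-\zeta)\phi_0+(\gamma+\zeta)\phi_1\big|^q\le(1-\gamma)|\phi_0|^q+\gamma|\phi_1|^q.$$

*Proof.* Put $\bar\phi=(1-\gamma)\phi_0+\gamma\phi_1$ and $\Delta=\phi_1-\phi_0$. The left side is $\mathbb E|\bar\phi+\zeta\Delta|^q$.

Suppose $|\Delta|\ge8|\bar\phi|$. Then $|\phi_1|=|\bar\phi+(1-\gamma)\Delta|\ge3|\Delta|/8$, whereas $|\bar\phi+\zeta\Delta|\le3|\Delta|/16$. So the left side is at most $2^{-q}|\phi_1|^q\le\gamma|\phi_1|^q$.

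Otherwise, rescale so that $\bar\phi=1$. Then $|\zeta\Delta|\le1/q$. The Hessian of $w\mapsto|w|^q$ on $\mathbb R^2$ has norm $q(q-1)|w|^{q-2}$, which is at most $eq^2$ for $|w|\le1+1/q$. Taylor's theorem and $\mathbb E\zeta=0$ give
$$\mathbb E|1+\zeta\Delta|^q\le1+\frac{eq^2}{2}|\Delta|^2\,\mathbb E|\zeta|^2\le1+\frac e{16}q\gamma|\Delta|^2.$$
By Jensen's inequality, the right side of the lemma is at least
$$\big(1+\gamma(1-\gamma)|\Delta|^2\big)^{q/2}\ge1+\tfrac14q\gamma|\Delta|^2.$$
Since $e/16<1/4$, the claim follows. ∎

For $\theta\in\mathbb C$, define a complex measure on pairs $(t,a)\in\{0,1\}^2$ by
$$\begin{aligned}
m_\theta(1,1)&=\gamma\theta,&m_\theta(1,0)&=\gamma(1-\theta),\\
m_\theta(0,1)&=\delta-\gamma\theta,&m_\theta(0,0)&=1-\delta-\gamma(1-\theta).
\end{aligned}\tag{2}$$
Its marginals are $\mathrm{Ber}(\gamma)$ and $\mathrm{Ber}(\delta)$ for every $\theta$. It is a probability measure when $\theta\in[0,1]$ and $0<\gamma\le\delta\le1/2$.

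**Lemma A.2.** Let $\gamma,\delta\in(0,1/2]$ and
$$\max\{2,\log_2(1/\gamma)\}\le q\le\frac{\delta}{400\gamma}.$$
For any $n$ and any $f:\{0,1\}^n\to\{0,1\}^b$, let $\Pi_\theta$ be the image of $m_\theta^{\otimes n}$ under $(t,a)\mapsto(t,f(a))$. If distributions $\nu_0,\nu_1$ on $[0,1]$ share their first $D$ moments, then
$$\mathrm{TV}\left(\int\Pi_\theta\,d\nu_0,\int\Pi_\theta\,d\nu_1\right)\le2^{b/q}\,4^{-D}.$$

*Proof.* Fix a complex $\theta$ with $|\theta|\le4$. In one coordinate, the conditional weight of $t=1$ given $a$ is $\gamma+\zeta(a)$, where
$$\zeta(1)=\frac{\gamma(\theta-\delta)}{\delta},\qquad\zeta(0)=-\frac{\gamma(\theta-\delta)}{1-\delta}.$$
For $a\sim\mathrm{Ber}(\delta)$ we have $\mathbb E\zeta=0$, $|\zeta|\le5\gamma/\delta\le1/(8q)$, and $\mathbb E|\zeta|^2\le50\gamma^2/\delta\le\gamma/(8q)$. By Lemma A.1, the operator
$$(K\phi)(a)=(1-\gamma-\zeta(a))\phi(0)+(\gamma+\zeta(a))\phi(1)$$
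is a contraction from $L^q(\mathrm{Ber}(\gamma))$ to $L^q(\mathrm{Ber}(\delta))$. Applying it one coordinate at a time shows that $K^{\otimes n}$ is a contraction between the product spaces.

Choose $\phi_w(t)$ of modulus one with $\phi_w(t)\Pi_\theta(t,w)=|\Pi_\theta(t,w)|$. For $a\sim\mathrm{Ber}(\delta)^{\otimes n}$,
$$\|\Pi_\theta\|_1=\mathbb E_a\big[(K^{\otimes n}\phi_{f(a)})(a)\big]\le\mathbb E_a\max_w|(K^{\otimes n}\phi_w)(a)|\le\Big(\sum_w\|K^{\otimes n}\phi_w\|_q^q\Big)^{1/q}\le2^{b/q}.$$

Now $\Pi_\theta=\sum_kC_k\theta^k$ is a polynomial with vector coefficients. Cauchy's formula on $|\theta|=4$ gives $\|C_k\|_1\le2^{b/q}4^{-k}$. The moments of $\nu_0$ and $\nu_1$ agree for $k\le D$ and differ by at most one otherwise. Summing over $k>D$ proves the claim. ∎

**Lemma A.3.** Let $0<\eta\le1/3$, let $D\ge1$ be an integer, and put $B=5D^2/\eta^2$ and $\delta=\eta/B$. There are finitely supported distributions $\nu_0,\nu_1$ on $[0,1]$ with mean $\delta$ and the same first $D$ moments, such that
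$$\nu_0(\theta>0)\le\eta^2,\qquad\nu_1(\theta=\delta)\ge1-\eta/2.$$

*Proof.* Let $\lambda_0,\dots,\lambda_D$ be the extremal points of $T_D$, transported affinely to $[1/\eta,B]$. Let $w_i$ be their Lagrange weights at $\eta$. Thus $P(\eta)=\sum_iw_iP(\lambda_i)$ whenever $\deg P\le D$, and in particular $\sum_iw_i=1$.

The weights alternate in sign, as do the extremal values of $T_D$. Hence
$$\sum_i|w_i|=T_D(1+u),\qquad u=\frac{2(1/\eta-\eta)}{B-1/\eta}\le\frac{\eta}{2D^2}.$$
Moreover, $T_D(1+u)\le\cosh(D\sqrt{2u})\le\cosh\sqrt\eta\le1+\eta$. Therefore
$$S:=\sum_iw_i^+=1+\sum_iw_i^-\le1+\eta/2.$$

Let $\sigma_0$ put mass $w_i^+/S$ at $\lambda_i$. Let $\sigma_1$ put mass $1/S$ at $\eta$ and mass $w_i^-/S$ at $\lambda_i$. These probability measures share their first $D$ moments.

To obtain $\nu_z$, reweight $\sigma_z$ by $\eta/\lambda\le1$, put the missing mass at zero, and set $\theta=\lambda/B$. For $k\ge1$, its $k$th moment is $\eta B^{-k}\int\lambda^{k-1}d\sigma_z$. This gives the mean and the matching moments. Finally, $\eta/\lambda\le\eta^2$ on the support of $\sigma_0$, and $\nu_1(\theta=\delta)=1/S$. ∎

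*Proof of Theorem 3.2.* It suffices to take $\eta\le1/3$ and prove the conclusions with $3\eta$ in place of $\eta$. Throughout, $L$ is large in terms of $\eta$. Take $D=\lceil2\log_2L\rceil$ and $B,\delta,\nu_0,\nu_1$ from Lemma A.3. Set
$$\gamma=\frac BL,\qquad N=\left\lfloor\frac{1-\eta}{\gamma}\right\rfloor,\qquad\alpha=1-N\gamma\ge\eta,\qquad q=\frac{\eta\delta}{600\gamma}=\frac{\eta^6L}{15000D^4}.$$
We treat every summary with $b\le qD$.

**Step 1: the tasks.** Draw a type $z\sim\mathrm{Ber}(\tau)$, and then draw $\theta_1,\dots,\theta_N$ independently from $\nu_z$. Independently for each label $y$, draw $(\pi(y),a_y)\in\{0,\dots,N\}\times\{0,1\}$ with probabilities
$$\begin{aligned}
\mathbb P(j,1)&=\gamma\theta_j,&\mathbb P(j,0)&=\gamma(1-\theta_j)\qquad(j\ge1),\\
\mathbb P(0,1)&=\delta-\gamma\textstyle\sum_j\theta_j,&\mathbb P(0,0)&=\alpha-\delta+\gamma\textstyle\sum_j\theta_j.
\end{aligned}$$
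If one of these numbers is negative, first reset every $\theta_j$ to $\delta$. In all cases $a\sim\mathrm{Ber}(\delta)^{\otimes L}$, and $\pi$ is independent of $z$.

Let $p$ be uniform on $A=\{y:a_y=1\}$, or on $[L]$ if $A$ is empty. Each value of $\pi$ defines a task: the evidence is $s=\pi(y)$, and $\mu$ is the conditional law of $p$ given $\pi$.

**Step 2: the summary hides the type.** Fix the seed. We change the priors of $\theta_1,\dots,\theta_N$ from $\nu_0$ to $\nu_1$ one at a time, and bound each change in the law of $(\pi,v_\omega(p))$.

At step $j$, condition on the other $\theta_i$. By Hoeffding's inequality,
$$\Big|\gamma\sum_{i\ne j}(\theta_i-\delta)\Big|\le\frac{\eta\delta}{4}\tag{3}$$
fails with probability at most $2\exp(-\eta^2\delta^2/(8\gamma))\le L^{-2}$. When (3) holds, put
$$\gamma'=\frac{\gamma}{\alpha+\gamma}\in\Big[\gamma,\frac\gamma\eta\Big],\qquad\delta'=\frac{\delta-\gamma\sum_{i\ne j}\theta_i}{\alpha+\gamma}\in\Big[\frac{3\delta}4,\frac{5\delta}4\Big].$$
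The four probabilities for superclasses $j$ and $0$ are $\alpha+\gamma$ times those in (2), with parameters $(\gamma',\delta',\theta_j)$. Since $\gamma'\le\delta'\le1/2$, no reset occurs for any $\theta_j\in[0,1]$.

Next, reveal the labels with $\pi(y)\notin\{0,j\}$, together with their pairs $(\pi(y),a_y)$. The law of this information does not depend on $\theta_j$. Given it, the pairs $(\mathbf 1[\pi(y)=j],a_y)$ of the remaining labels are independent with law (2), for the primed parameters. The summary is a $b$-bit function of their bits $a_y$.

Our choice of $q$ satisfies $\max\{2,\log_2(1/\gamma')\}\le q\le\delta'/(400\gamma')$. Lemma A.2 bounds the conditional change in total variation by $2^{b/q}4^{-D}\le2^{-D}\le L^{-2}$. Adding up the $N\le L$ steps, the laws of $(\pi,v_\omega(p))$ under the two types are within $2/L$.

Let $d_{\pi,\omega}$ be the total variation distance between the laws of $v_\omega(p)$ given $(\pi,z=0)$ and given $(\pi,z=1)$. Since $\pi$ is independent of $z$, we have shown that
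$$\mathbb E_{\pi,\omega}\,d_{\pi,\omega}\le2/L.\tag{4}$$

**Step 3: the gain reveals the type.** Let $J$ count the superclasses $j\ge1$ that meet $A$. Put $M=\mathbb E|A|=\delta L=\eta/\gamma$, which tends to infinity.

A superclass with $\theta_j=0$ misses $A$. One with $\theta_j=\delta$ meets it with probability $1-(1-\eta/L)^L\ge\eta(1-\eta/2)$. A reset has probability at most $L^{-2}$. By Lemma A.3,
$$\mathbb E[J\mid z=0]\le N\eta^2+o(1),\qquad\mathbb E[J\mid z=1]\ge N\eta(1-\eta)-o(1).$$

We have $J-1\le|A|G\le J$ and $(1-\eta-\gamma)M\le N\eta\le M$. Under either type, $\mathbb E\big||A|/M-1\big|\le M^{-1/2}$. As $G\in[0,1]$, it follows that
$$\mathbb E[G\mid z=0]\le\eta+o(1),\qquad\mathbb E[G\mid z=1]\ge1-2\eta-o(1).$$
Thus $e_\pi:=\mathbb E[\,|G-z|\mid\pi]$ has mean at most $2\eta+o(1)$. By (4), some $\pi$ satisfies
$$e_\pi+\mathbb E_\omega d_{\pi,\omega}\le3\eta.$$

**Step 4: consequences.** Work in the task given by this $\pi$, where still $\mathbb Ez=\tau$. Then $\mathbb EG\ge\tau-e_\pi$, which is (a).

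Deferring the $\tau$-fraction of inputs with largest $G$, with ties randomised, gains at least $\mathbb E[zG]\ge\mathbb EG-e_\pi$. This is (b).

For a summary-based rule $r$, the advantage over random deferral at the same rate is
$$\operatorname{Cov}(r,G)=\operatorname{Cov}(r,z)+\mathbb E[(r-\mathbb Er)(G-z)]\le d_{\pi,\omega}+e_\pi.$$
This is (c).

Finally, let $\tau=c=1/2$. Then $\mathbb E(G-c)_+\ge1/4-e_\pi$, while every summary-based rule has $\mathbb E[r(G-c)]\le d_{\pi,\omega}+e_\pi$. By (1), the regret is at least $1/4-6\eta$. ∎

### A.2 Proof of Theorem 3.3

Assume $\varepsilon\le1/2$. We obtain error $8\varepsilon$, which suffices after rescaling. Implied constants depend only on $\varepsilon$. Let $D\ge1$ be a parameter, to be chosen of order $\log L$, and let $L$ be large. For bounded $L$, the rounding used in Proposition 4.2 suffices.

The *levels* are the numbers $\ell=\varepsilon(1+\varepsilon)^i$ for integers $i\ge0$. For each level $\ell\le D^5$, write $u=\ell/D^2$ and $B_\ell=\ell/\varepsilon\ge1$. Define a signal rate and a background rate by
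$$(\rho_\ell,\beta_\ell)=\begin{cases}\big(1,\ D/u^2\big),&u\le1,\\[2pt]\big(\sqrt u/D,\ D/(\sqrt u\,B_\ell)\big),&u>1.\end{cases}$$

The next lemma estimates whether a count is zero from a noisy observation of it.

**Lemma A.4.** For each level $\ell\le D^5$ and integer $0\le n\le B_\ell$, there is a function $g$ with the following property. If $k\in\{0,\dots,n\}$ and $Z\sim\mathrm{Poi}(n\beta_\ell+k\rho_\ell)$, then $\mathbb Eg(Z)=1$ for $k=0$, and $|\mathbb Eg(Z)|\le\varepsilon$ for $k\ge1$. In both cases,
$$\mathbb Eg(Z)^2\le\exp\!\big(O(D\min\{u^{1/12},u^{-1/2}\})\big).$$

*Proof.* Drop the subscripts, and write $\lambda_0=n\beta$ and $\lambda=\lambda_0+k\rho$.

*Case $u>1$.* The entire function
$$Q(w)=\frac{\sin(\sqrt w/\varepsilon)}{\sqrt w/\varepsilon}$$
satisfies $Q(0)=1$, $|Q(k)|\le\varepsilon$ for $k\ge1$, and $|Q(w)|\le e^{\sqrt{|w|}/\varepsilon}$ on $\mathbb C$. Put $F(w)=Q((w-\lambda_0)/\rho)$ and $g(i)=e^{\lambda_0}F^{(i)}(0)$. The Taylor series of $F$ gives
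$$\mathbb Eg(Z)=e^{\lambda_0-\lambda}F(\lambda)=e^{-k\rho}Q(k),$$
as required.

For $i\ge1$, Cauchy's estimate on the circle of radius $3i$ gives
$$|F^{(i)}(0)|\le e^{-i}\exp\sqrt{\frac{\lambda_0+3i}{\rho\varepsilon^2}}\le\exp\left(\frac{\lambda_0}3+\frac{3}{4\rho\varepsilon^2}\right).$$
Here we used $i!(3i)^{-i}\le e^{-i}$ and $\sqrt{XY}\le X/3+3Y/4$. The bound holds directly for $i=0$. Since $\lambda_0\le1/\rho$, we get $|g|\le e^{O(1/\rho)}=e^{O(Du^{-1/2})}$.

*Case $u\le1$.* Let $d=\lceil\sqrt{B/\varepsilon}\rceil\le2\sqrt{B/\varepsilon}$, and define the polynomial
$$Q(w)=\frac{1-T_d(1-2w/B)}{2d^2w/B}.$$
At $w=B\sin^2\varphi$, it equals $\sin^2(d\varphi)/(d^2\sin^2\varphi)$. So $Q(0)=1$, $0\le Q\le1$ on $[0,B]$, and $Q\le\varepsilon$ on $[1,B]$. The Markov brothers' inequality gives, on $[0,B]$,
$$|Q^{(j)}|\le(2/B)^j\,T_d^{(j)}(1)\le\frac{(2d^2/B)^j}{j!}\le\frac{(8/\varepsilon)^j}{j!}.$$

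Expand $Q(w-\lambda_0)$ in powers of $w$, and obtain $g$ by replacing each power by the corresponding falling factorial. Since $\rho=1$, this gives $\mathbb Eg(Z)=Q(k)$.

The monic Charlier polynomials for $\mathrm{Poi}(\lambda)$ are orthogonal, with squared norms $j!\lambda^j$. Their means under $\mathrm{Poi}(w)$ are $(w-\lambda)^j$. The coefficients of $g$ in this basis are therefore $Q^{(j)}(k)/j!$, and
$$\mathbb Eg(Z)^2=\sum_{j\le d}\frac{\lambda^jQ^{(j)}(k)^2}{j!}\le\Big(\sum_{j\le d}\frac{X^j}{j!}\Big)^3,\qquad X=\Big(\frac{64\lambda}{\varepsilon^2}\Big)^{1/3}.$$

For $j\le d$ we have $X^j/j!\le(Xd)^j/(j!)^2$, so the last sum is at most $e^{2\sqrt{Xd}}$. Finally, $\lambda\le2B\beta=2D^3/(\varepsilon u)$. Thus $X=O(Du^{-1/3})$ and $d=O(Du^{1/2})$, giving $\sqrt{Xd}=O(Du^{1/12})$. ∎

The levels form a geometric sequence. Hence the product of these second-moment bounds over all levels is at most $e^{CD}$, where $C$ depends only on $\varepsilon$. We now fix
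$$D=\frac{\log L}{2C},\qquad\text{so that }e^{CD}=\sqrt L.\tag{5}$$

*Proof of Theorem 3.3.*

**Step 1: rounding.** Round $Lp_y$ down to a level $\ell_y$, or to zero if $Lp_y<\varepsilon$. The vector $\tilde p_y=\ell_y/L$ satisfies $\|p-\tilde p\|_1\le2\varepsilon$. The formula for $V$ is 1-Lipschitz in $\ell_1$, so $V$ changes by at most $2\varepsilon$.

Let $A_\ell=\{y:\ell_y=\ell\}$, and note that $|A_\ell|\le L/\ell$. Call $y$ *heavy* if $\ell_y>D^5$. The summary lists the heavy labels and their levels, and records $\max_yp_y$ to within $\varepsilon$. This takes $O(L\log L/D^5)$ bits.

**Step 2: transmitting noisy counts.** Let $\mathsf P$ be the joint law of the independent variables
$$Z_{y,\ell}\sim\mathrm{Poi}\big(\beta_\ell+\rho_\ell\mathbf 1[y\in A_\ell]\big),\qquad y\in[L],\ \ell\le D^5.$$
Let $\mathsf Q$ be the corresponding law with every $A_\ell$ empty. It does not depend on $p$. We have
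$$\mathrm{KL}\big(\mathrm{Poi}(\beta+\rho)\,\|\,\mathrm{Poi}(\beta)\big)=(\beta+\rho)\log(1+\rho/\beta)-\rho\le\rho\log(1+\rho/\beta).$$
A level with $u\le1$ therefore contributes at most $uL/D^3$ to $\kappa:=\mathrm{KL}(\mathsf P\|\mathsf Q)$. A level with $u>1$ contributes at most $u^{-1/2}\log(1+u^2/\varepsilon)L/D^3$. Summing over levels gives $\kappa=O(L/D^3)$.

Let $\Lambda=d\mathsf P/d\mathsf Q$ and $M=e^{(\kappa+1)/\varepsilon}$. Since $w\log(1/w)\le1$ on $(0,1]$, we have $\mathbb E_{\mathsf P}(\log\Lambda)_+\le\kappa+1$. Markov's inequality gives $\mathsf P(\Lambda>M)\le\varepsilon$.

The seed contains $\lceil M/\varepsilon\rceil$ independent draws from $\mathsf Q$, together with acceptance coins. The encoder accepts each draw with probability $(\Lambda/M)\mathbf 1[\Lambda\le M]$. It sends the first accepted index, or index 1 if there is none.

No draw is accepted with probability at most $e^{-(1-\varepsilon)/\varepsilon}\le\varepsilon$. Otherwise, the selected draw has law $\mathsf P(\cdot\mid\Lambda\le M)$. The decoder thus receives counts whose law is within $2\varepsilon$ of $\mathsf P$ in total variation.

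The index takes $O(\kappa+1)$ bits, so the whole summary has length $O(L/\log^3L)$. Until the last step, we assume that the counts have law exactly $\mathsf P$.

**Step 3: accuracy as a covered area.** Consider points $\xi=(s,t)$ with $t>0$, under counting measure times Lebesgue measure. Say that $y$ *covers* $\xi$ if $\tilde p_yW(s\mid y)>t$. Then $V(\tilde p,W)$ is the measure of the covered points.

For any $\ell>0$, put
$$N_\ell(\xi)=\{y:\ell\,W(s\mid y)>Lt\}.$$
For each $y$, the set $\{\xi:y\in N_\ell(\xi)\}$ has measure $\ell/L$.

Let $t_0(s)=(\varepsilon/L)\sum_yW(s\mid y)$. The points with $t<t_0(s)$ have total measure $\varepsilon$. At every other point,
$$|N_\ell(\xi)|\le\ell/\varepsilon\qquad\text{for all }\ell.\tag{6}$$

Let $U$ be the set covered by heavy labels, which the decoder knows. Define
$$E=\{\xi\notin U:\ t\ge t_0(s),\ N_{D^5}(\xi)\ne\emptyset\}.$$
This set has measure at most $D^5$. A point of $E$ is covered exactly when $k_\ell(\xi):=|N_\ell(\xi)\cap A_\ell|$ is positive for some level $\ell\le D^5$. Hence
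$$V':=|U|+|\{\xi\in E:\xi\text{ is covered}\}|$$
lies between $V(\tilde p,W)-\varepsilon$ and $V(\tilde p,W)\le1$.

**Step 4: estimating the area.** For $\xi\in E$, the sum $Z_\ell(\xi)=\sum_{y\in N_\ell(\xi)}Z_{y,\ell}$ is Poisson with mean $|N_\ell(\xi)|\beta_\ell+k_\ell(\xi)\rho_\ell$. By (6), Lemma A.4 applies with $n=|N_\ell(\xi)|$, which the decoder knows. Call the resulting function $g_{\ell,\xi}$, and set
$$Y(\xi)=\prod_{\ell\le D^5}g_{\ell,\xi}(Z_\ell(\xi)),\qquad\hat V=|U|+\int_E(1-Y(\xi))\,d\xi.$$

The factors of $Y(\xi)$ are independent. So $\mathbb EY(\xi)=1$ at uncovered points, and $|\mathbb EY(\xi)|\le\varepsilon$ at covered points. The covered points have measure at most one, which gives $|\mathbb E\hat V-V'|\le\varepsilon$.

By (5), $\mathbb EY(\xi)^2\le\sqrt L$. Also, $Y(\xi)$ and $Y(\xi')$ are independent unless $N_{D^5}(\xi)$ meets $N_{D^5}(\xi')$. For fixed $\xi$, the points $\xi'$ where this happens have measure at most $(D^5/\varepsilon)(D^5/L)$. Therefore, for large $L$,
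$$\operatorname{Var}(\hat V)\le\frac{D^{15}}{\varepsilon\sqrt L}\le\varepsilon^2.$$

Collecting the errors gives $\mathbb E|\hat V-V(p,W)|\le5\varepsilon$. To obtain $\hat G$, subtract the recorded top probability and clip to $[0,1]$. Its expected error is at most $6\varepsilon$ under $\mathsf P$, and so at most $8\varepsilon$ under the actual law of the counts. ∎

### A.3 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Identity (1) holds with gain $\sum_yp_ya_y-\max_yp_y$. The summary records the top probability to within $\varepsilon/2$, and $k=\lceil\varepsilon^{-2}\rceil$ labels drawn independently from $p$. The average of $a_y$ over these labels has expected absolute error at most $1/(2\sqrt k)\le\varepsilon/2$. Thresholding the estimated gain gives regret at most $\varepsilon$. ∎

*Proof of Proposition 4.2.* For the upper bound, round each $p_y$ down to a multiple of $\varepsilon/(2L)$. This changes the formula for $G$ by at most $\varepsilon$. There are at most $\binom{\lfloor2L/\varepsilon\rfloor+L}{L}=2^{O(L)}$ rounded vectors.

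For the lower bound, fix $0<\eta<1/4-\varepsilon$ and put $k=\lfloor\eta L/2\rfloor$. By Hoeffding's inequality for sampling without replacement, two random $k$-subsets of $[L]$ share more than $\eta k$ labels with probability at most $e^{-\eta^2k/2}$. A union bound gives $2^{\Omega(L)}$ subsets whose pairwise intersections have size at most $\eta k$.

If the summary takes fewer values than this, the uniform distributions on two such sets $A,A'$ have the same summary. Let $\mu$ choose between them equally. Let $\pi$ merge $A$ into one superclass and keep all other labels separate. The gains are $0$ and at least $1-\eta-1/k$. At $c=1/2$, the regret is at least $1/4-\eta/2-1/(2k)$, which exceeds $\varepsilon$ for large $L$. ∎

### A.4 Proof of Theorem 4.3

We use the following ingredients of Efremenko's code [3, 5]. There are a generator $g$ of $\mathbb F_{512}^\times$, a set $S\subset\mathbb Z_{511}\setminus\{0\}$ and a polynomial $P(X)=\sum_{l=1}^3g^{t_l}X^{b_l}$ such that:

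1. $P(1)=1$, and $P(g^\sigma)=0$ for every $\sigma\in S$.
2. For all large $m$, there are $d\ge\exp(\Omega(\log^2m/\log\log m))$ vectors $u_1,\dots,u_d\in\mathbb Z_{511}^m$ with $\langle u_i,u_i\rangle=0$ and $\langle u_i,u_j\rangle\in S$ for $i\ne j$.

*Proof.* Let $I=\mathbb Z_{511}^m\times\mathbb Z_{511}$ and $n=|I|$, with $m$ as large as possible subject to $6n\le L$. Then $m=\Theta(\log L)$.

For a message $a\in\{0,1\}^d$, define a binary word on $I$ by
$$C_a(w,t)=\operatorname{Tr}\Big(\sum_ia_i\,g^{t+\langle u_i,w\rangle}\Big),$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The maps $\psi_{j,l}(w,t)=(w+b_lu_j,\,t+t_l)$ are permutations of $I$. By the two properties above,
$$\sum_{l=1}^3C_a(\psi_{j,l}(w,t))=\operatorname{Tr}\Big(\sum_ia_i\,g^{t+\langle u_i,w\rangle}P(g^{\langle u_i,u_j\rangle})\Big)=a_j\operatorname{Tr}\big(g^{t+\langle u_j,w\rangle}\big).$$
Exactly 256 of the 511 nonzero field elements have trace one. So these three bits have odd parity on a fraction $256a_j/511$ of $I$.

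Use the labels $(l,\iota,\beta)\in[3]\times I\times\{0,1\}$, and give any other labels probability zero. Let $p_a$ be uniform on the $3n$ labels $(l,\iota,C_a(\iota))$. Let $\mu$ be the law of $p_a$ for a uniform message $a$.

For $j\in[d]$, define a channel $W_j$ as follows. On label $(l,\iota,\beta)$, it outputs $\psi_{j,l}^{-1}(\iota)$ together with a uniformly random even-parity string in $\{0,1\}^3$ whose $l$th bit is $\beta$. On unused labels it is arbitrary.

Each signal that can occur under $p_a$ contributes $1/(6n)$ to $V$. At a given position, an even-parity string cannot occur exactly when it is the complement of the three code bits. Thus three strings can occur if those bits have odd parity, and four otherwise. It follows that
$$G(p_a,W_j)=\frac23-\frac1{3n}-\frac{256}{6\cdot511}\,a_j.$$

The two possible gains differ by more than $1/12$. Set $c$ to their midpoint. The regret for $W_j$ is then at least $e_j/24$, where $e_j\le1/2$ is the least error probability in predicting $a_j$ from the summary and seed.

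If every regret is at most $1/100$, then every $e_j<1/4$. Let $H_2$ be the binary entropy. Independence of the message bits and Fano's inequality give, in bits,
$$b\ge\sum_{j=1}^d\mathrm I\big(a_j;v_\omega(p_a)\mid\omega\big)\ge d\,\big(1-H_2(1/4)\big)\ge d/8.$$
Substituting $m=\Theta(\log L)$ into the bound on $d$ completes the proof. ∎

## B Limitations

The lower bounds are worst-case and asymptotic. Their constants give no useful numerical bound at ImageNet's thousand classes, and the hard tasks use diffuse posteriors. Theorem 3.3 assumes conditionally independent evidence and a decoder that knows $W$. It controls only the length of the summary: its encoder takes exponential time, and we do not bound the data needed to learn the decoder.
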